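\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tv}{\tilde v}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\title{\textbf{Can Gradient Descent with Logistic Loss\\ Stall After It Interpolates?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider two-layer networks with $2p$ Huberized ReLUs of bandwidth $h$ and fixed output weights. We show that gradient descent on the logistic loss can classify every example with a large margin and then stall forever. An initial loss below $e^{-hp/8}/(2n)$ on $n$ examples rules this out, and the constant $1/8$ is optimal. Stalling also occurs from random initialization. On one planar dataset, for any fixed value of $hp\ge1$, a small Gaussian initialization leads to it with probability tending to one as the width grows. An initialization that is large compared with $h+1/p$ avoids it.
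\end{abstract}

\section{Introduction}

Analyses of interpolating classifiers often split training in two. The first phase, which is considered the hard one, fits the data. In the second phase the weights grow and the logistic loss goes to zero. For ReLU networks there is a simple reason to expect this: once all margins are positive, scaling up the weights improves all of them.

Smoothing the ReLU destroys this scale invariance. Chatterji, Long and Bartlett \cite{CLB21a} proved that the second phase nevertheless succeeds for two-layer networks of $2p$ Huberized ReLUs with output weights $\pm1$, once the loss on $n$ examples is below $1/\mathsf{poly}(n)$. They set the bandwidth of the smoothing to $h=1/p$, so their activation approaches the ReLU as the network widens. We ask whether this is only a convenience of the proof. Can the smoothing itself stop gradient descent, after the data has been fit?

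In this paper, we show that it can. Our first result says how late this can happen. Below the loss $\log(1+e^{-hp/8})/n$, gradient descent always drives the loss to zero. On the other hand, there are datasets on the unit sphere for which every wide enough network has a local minimum with all margins close to $hp/8$. So a small-loss criterion that does not depend on the width exists if and only if $h=O(1/p)$.

One might expect wide, randomly initialized networks to avoid such minima. Our second result confirms this when the initialization is large compared with $h+1/p$. Our third and main result shows that it is false for small initialization. We construct a dataset with twelve distinct inputs on which, with probability tending to one as $p\to\infty$, gradient descent reaches margins of order $hp$ and never gets further. Here $hp\ge1$ is an arbitrary constant, so the loss at which training stalls can be as small as we like.

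The ideas behind the proofs are as follows. The Huberized ReLU is closest to homogeneous when it is scaled about $h/2$, and the error is then at most $h/8$ per unit. This gives the threshold, and a moment-matching construction shows that all units can come close to this error at a local minimum. For the third result, we place each negative example just inside a close pair of positive examples. A small unit is a squared ReLU, and gains from growing because the positive examples are more spread out. As it grows, positive examples are the first to reach the linear part of the activation, and this creates a restoring force. To show that \emph{no} unit gets past this barrier, we prove that the units first align with five directions. A comparison principle then controls the weights that the loss gives to the two classes, and convexity of the loss in the outputs extends this control to all later times.

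The closest results are sufficient conditions. The idea of correlating the gradient with the weights is due to Lyu and Li \cite{LL20}, and was adapted to smoothed ReLUs in \cite{CLB21a,CLB21b}. Cai et al.\ \cite[Theorem 2.2]{CWM24} allow any bandwidth; for our networks and small steps their threshold is $e^{-hp/2-2}/(2n)$. Cai et al.\ \cite{CZW25} extend this to deep networks, and use a one-parameter model to show that general nearly homogeneous predictors need a condition of this kind. Our improvement from $1/2$ to $1/8$ is a recentering of these arguments. The matching lower bound is, to our knowledge, new.

Wide networks are also known to fail from random initialization. Holzm\"uller and Steinwart \cite{HS22} and Boursier and Flammarion \cite{BF25} prove this for ReLU regression, where the network remains too simple to fit the data. Like \cite{BF25}, we use the early alignment of small units described by Maennel et al.\ \cite{MBG18}. Our network, however, does fit the data. With ReLUs, or with trained output weights, no such point can be a local minimum.

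Section~\ref{s:defs} gives the setting and the three theorems, which are proved in Sections~\ref{s:threshold}--\ref{s:stall}. Section~\ref{s:related} covers further related work, and Section~\ref{s:discussion} lists limitations and open questions.

\section{Preliminaries and Main Results}\label{s:defs}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $z_+=\max\{z,0\}$. Functions and signed measures on a finite set are treated as vectors. A dot denotes a time derivative. The constant $C$ may change from line to line, and never depends on the width or the scale of the initialization.

\subsection{The Setting}

The Huberized ReLU with bandwidth $h>0$ is
\[
\phi_h(z)=\begin{cases}0&z<0,\\ z^2/(2h)&0\le z\le h,\\ z-h/2&z>h,\end{cases}
\]
and we abbreviate $\phi=\phi_1$. As in \cite{CLB21a}, the network is
\[
f_\theta(x)=\sum_{i=1}^{2p}u_i\phi_h(w_i\cdot x+b_i),
\]
where $p$ \emph{positive units} have $u_i=1$ and $p$ \emph{negative units} have $u_i=-1$. The trained parameters $\theta$ are the vectors $v_i=(w_i,b_i)$.

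A dataset consists of $n$ examples $(x_s,y_s)$, possibly repeated, with $\|x_s\|\le1$ and $y_s\in\{-1,1\}$. The margins are $m_s=y_sf_\theta(x_s)$. With $\ell(m)=\log(1+e^{-m})$ and $g=-\ell'=1-e^{-\ell}$, let
\[
L=\frac1n\sum_s\ell(m_s),\qquad G=\frac1n\sum_sg(m_s).
\]
Gradient descent is $\theta_{t+1}=\theta_t-\alpha_t\nabla L_t$, where the subscript $t$ denotes evaluation at $\theta_t$. Positive step-sizes are \emph{admissible} if $\alpha_tL_t\le1/(8p+4/h)$ for all $t$ and $\sum_t\alpha_t=\infty$. Those of \cite[Theorem 1]{CLB21a} are admissible. \emph{Initialization at scale $\sigma$} draws the coordinates of $\theta_0$ independently from $\cN(0,\sigma^2)$.

\subsection{A Sharp Threshold}

\begin{theorem}\label{t:threshold}
\begin{enumerate}[(a)]
\item For all $h$, $p$ and datasets, if $L_0<\ell(hp/8)/n$ and the step-sizes are admissible, then $L_t\to0$.
\item For every $\eta>0$ there is a dataset with unit-length inputs such that the following holds for all large enough $p$ and all $h>0$. The loss has a local minimum $\theta^*$ at which every margin is at least $(1/8-\eta)hp$. From any $\theta_0$ in a neighborhood of $\theta^*$, gradient descent with admissible step-sizes has $L_t\ge L(\theta^*)>0$ for all $t$.
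\end{enumerate}
\end{theorem}

The dataset in (b) does not depend on $h$ or $p$. Therefore, the exponent in (a) cannot be improved, even if the factor $1/n$ is replaced by an arbitrary positive function of the data.

\subsection{Random Initialization}

\begin{theorem}\label{t:large}
For every dataset in which no input has both labels, there is a constant $C$ such that the following holds for $0<\eta<1/2$. If $p\ge C\log(1/\eta)$ and $\sigma\ge C(h+1/p)$, then with probability at least $1-\eta$ over initialization at scale $\sigma$, gradient descent with admissible step-sizes has $L_t\to0$.
\end{theorem}

\begin{theorem}\label{t:stall}
There are a dataset with twelve distinct inputs in $\R^2$ and a constant $\gamma>0$ such that, for every $H\ge1$, the following holds for some $C$. Let $h=H/p$, $0<\sigma\le p^{-C}$, $0<\alpha_t\le\sigma^C$ and $\sum_t\alpha_t=\infty$. Then, with probability tending to one as $p\to\infty$ over initialization at scale $\sigma$, for all large enough $t$ and all $s$,
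\[
\frac{\gamma H}2\le y_sf_{\theta_t}(x_s)\le\frac{3\gamma H}2 .
\]
In particular the training error becomes zero, but $0<\ell(3\gamma H/2)\le\lim_tL_t\le e^{-\gamma H/2}$.
\end{theorem}

The case $H=1$ is the bandwidth used in \cite{CLB21a}. By Theorem~\ref{t:large}, the loss of the same network on the same data goes to zero if $\sigma$ is a large multiple of $h$.

\section{Proof of Theorem~\ref{t:threshold}}\label{s:threshold}

\subsection{Technical Tools}

We need a descent lemma of the kind used in \cite{CLB21a}.

\begin{lemma}\label{l:descent}
If $\alpha_tL_t\le1/(8p+4/h)$, then $L_{t+1}\le L_t-\alpha_t\|\nabla L_t\|^2/2$.
\end{lemma}
\begin{proof}
Each $\nabla m_s$ has norm at most $2\sqrt p$ and is $(2/h)$-Lipschitz, and $\ell''\le g\le\ell$. So $\|\nabla L\|\le2\sqrt pL$, and the local Lipschitz constant of $\nabla L$ is at most $(4p+2/h)L$. Along the step, $\log L$ changes by at most $4p\alpha_tL_t\le1/2$, so $L\le2L_t$. Hence $\nabla L$ is $(1/\alpha_t)$-Lipschitz along the step, which gives the claim.
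\end{proof}

Both parts of the theorem rest on the identity
\begin{equation}\label{e:euler}
\phi_h(z)-(z-h/2)\phi_h'(z)=\frac{(z(h-z))_+}{2h}\in[0,h/8].
\end{equation}

\subsection{Proof of Part (a)}

Let $\theta^\circ$ have $w_i=0$ and $b_i=h/2$ for all $i$. Only $p$ units have $u_i=y_s$, so \eqref{e:euler} gives $(\theta-\theta^\circ)\cdot\nabla m_s\ge m_s-hp/8$. Since $\ell(m_s)\le nL_t\le nL_0$, all margins stay above $hp/8+c$ for some $c>0$. Positive margins give $G_t\ge L_t/2$, so
\[
\|\nabla L_t\|\,\|\theta_t-\theta^\circ\|\ge cG_t\ge cL_t/2 .
\]
Let $S_t=\sum_{j<t}\alpha_j$. By Lemma~\ref{l:descent} and Cauchy--Schwarz, $\|\theta_t-\theta_0\|^2\le2L_0S_t$. If $\inf_tL_t>0$, then for some $c'>0$,
\[
2L_0\ge\sum_t\alpha_t\|\nabla L_t\|^2\ge c'\sum_t\frac{\alpha_t}{1+S_t}\ge c'\sum_t\log\frac{1+S_{t+1}}{1+S_t}=\infty,
\]
a contradiction.\qed

\subsection{Proof of Part (b)}

Fix an integer $N\ge100$, and let $\beta=1/N$ and $R=\frac12+2(\frac12-\beta)^3/\beta\ge13$. There are $D_1,D_2>0$ with $D_1+D_2=5R+1$ and $D_1^2+D_2^2=13R^2-R$, because $(5R+1)^2/2\le13R^2-R<(5R+1)^2$. Define probability measures
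\[
A=(1-4\beta)\delta_{1/2}+\beta\delta_R+3\beta\delta_{-2R},\qquad
B=(\tfrac12-\beta)(\delta_\beta+\delta_{1-\beta})+\beta(\delta_{-D_1}+\delta_{-D_2}).
\]
By the choice of $R,D_1,D_2$, each of $\phi'(z)$, $z\phi'(z)$, $z$ and $z^2$ has the same mean under $A$ and $B$. Let $V>0$ be their common variance. By \eqref{e:euler},
\[
\Gamma:=\int\phi\dd(A-B)=\frac{1-4\beta}8-(\tfrac12-\beta)\beta(1-\beta)\ge\frac18-\beta .
\]

Let $k$ be a large multiple of $2N$. Label $X\in\R^{2k}$ positive if its first $k$ coordinates have empirical distribution $A$ and its last $k$ have empirical distribution $B$. Label it negative if the reverse holds. All these vectors have the same norm $\varrho$, and the dataset consists of all the $X/\varrho$. Let $\E_+$ and $\E_-$ denote averages over the two classes.

At $\theta^*$, for each $j\le 2k$, exactly $\lfloor p/k\rfloor$ units have preactivation $hX_j$. These units are positive for $j\le k$ and negative for $j>k$. The remaining units have $w=0$ and $b=-1$, so they are inactive near $\theta^*$. Every margin equals $hk\lfloor p/k\rfloor\Gamma$, which is at least $(1/8-\eta)hp$ for large $N$ and $p$.

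Now perturb a positive unit with preactivation $hX_1$ to $h(X_1+\psi)$, where $\psi$ is a small affine function of $X$. The other active units are symmetric. The coordinate sum of each block is constant on the data, so we can write
\[
\psi=c_0+c_1(X_1-\tfrac12)+\sum_{j=2}^kc_jX_j+\sum_{j>k}c_jX_j,\qquad\text{with}\quad\sum_{j=2}^kc_j=\sum_{j>k}c_j=0 .
\]
Given the label and $X_1$, the two sums in $\psi$ are independent and centered. By the variance formula for random permutations, their total variance is $(V+o(1))\sum_{j\ge2}c_j^2$ as $k\to\infty$, uniformly in the coefficients. Let $J$ be the indicator of $0<X_1<1$. The mean margin changes by
\[
\frac h2(\E_+-\E_-)\Big[\phi'(X_1)\psi+\frac{J\psi^2}2\Big]
=-\frac h4\Big(2\beta c_0^2+2(\tfrac12-\beta)^3c_1^2+(2\beta V+o(1))\sum_{j\ge2}c_j^2\Big),
\]
where the linear term vanishes because the means of $\phi'(z)$ and $z\phi'(z)$ match. For large $k$, this is negative whenever $\psi$ is not zero on the data.

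By Jensen's inequality $L\ge\ell(\frac1n\sum_sm_s)$, with equality at $\theta^*$. So $\theta^*$ is a local minimum. It is strict in the components of the active units along the span of the vectors $(x_s,1)$. Near $\theta^*$, the other components do not affect $L$ and do not move, so we ignore them. An admissible step taken near $\theta^*$ has length $O(\|\theta_t-\theta^*\|)$, so iterates cannot jump over a suitable compact annulus around $\theta^*$. If $\theta_0$ is close enough to $\theta^*$, then $L>L_0$ on this annulus, and by Lemma~\ref{l:descent} the iterates cannot enter it either.\qed

\section{Proof of Theorem~\ref{t:large}}\label{s:large}

We use a tangent kernel argument in the style of \cite{DZPS19,JT20} until Theorem~\ref{t:threshold}(a) applies. A similar two-stage plan appears in \cite{CLB21b}.

Let $\tilde x_s=(x_s,1)$ and $F_s(v)=\mathbf 1\{v\cdot\tilde x_s>0\}\tilde x_s$. For distinct inputs these functions jump across distinct hyperplanes, so they are linearly independent in Gaussian $L^2$. Hence some linear combination $F$ of them has $\|F(v)\|\le1$ for all $v$, and $y_s\E[F_s\cdot F]=\gamma_0>0$ for all $s$.

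Let $c=\gamma_0/(20n)$ and write $v_i^0$ for the initial units. By Hoeffding's inequality and Gaussian concentration, with probability at least $1-\eta$, for all $s$,
\[
y_s\sum_iF_s(v_i^0)\cdot F(v_i^0)\ge\tfrac32\gamma_0p,\qquad
\#\{i:|v_i^0\cdot\tilde x_s|\le3c\sigma\}\le6cp,\qquad|m_s(\theta_0)|\le c^3\sigma p .
\]
In the ball $\|\theta-\theta_0\|\le c^2\sigma\sqrt p$, at most $c^2p$ units have moved by more than $c\sigma$. We may assume $h\le c\sigma$. Then $\phi_h'(v_i\cdot\tilde x_s)\tilde x_s=F_s(v_i^0)$ for all but $7cp$ units. So the vector $U=(u_iF(v_i^0))_i$ satisfies $U\cdot\nabla m_s\ge\gamma_0p$, and $\|\nabla L\|\ge\gamma_0G\sqrt{p/2}$ in the ball. If the iterates never leave the ball, then $\sum_t\alpha_tG_t^2<\infty$, which forces $L_t\to0$.

Otherwise let $\Lambda_t=\ell^{-1}(nL_t)$. The function $\ell^{-1}$ is convex and $g(\Lambda_t)=1-e^{-nL_t}\le nG_t$. So, when $\theta_t$ is in the ball,
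\[
\Lambda_{t+1}-\Lambda_t\ge\frac{L_t-L_{t+1}}{G_t}\ge\frac{\gamma_0\sqrt p}3\|\theta_{t+1}-\theta_t\| .
\]
Also $\Lambda_0\ge-nL_0\ge-n(1+c^3\sigma p)$. At the first iterate outside the ball, $\Lambda_t\ge\gamma_0c^2\sigma p/4-n$. This exceeds $hp/8$ if $C$ is large, and Theorem~\ref{t:threshold}(a) applies.\qed

\section{Proof of Theorem~\ref{t:stall}}\label{s:stall}

We first describe the data and the motion of a single unit. We then analyze a symmetric infinite population of units, which the network tracks until most of its live positive units are trapped. Finally, we show that the network stays trapped.

\subsection{The Data and the Rescaled Dynamics}

Choose a small rational $q\in(0,1/100]$, and then a rational $c>0$ that is sufficiently small given $q$. In expressions such as $O(c)$, the implied constant is absolute. Let
\[
\delta=10c,\qquad\kappa=1+\delta,\qquad\lambda=qc .
\]
Let $\cP$ consist of the eight points $(\pm\kappa,\pm(1-\delta))$ and $(\pm(1-\delta),\pm\kappa)$, and let $\cQ$ consist of the four points $(1-c)(\pm1,\pm1)$. With $P$ and $Q$ uniform on these sets, define
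\[
\mu_a=\frac{1+a}2P-\frac{1-a}2Q,\qquad\omega_a=\frac{1+a}8,\qquad\nu_a=\int\xi_1^2\dd\mu_a(\xi).
\]
For $|a|\le c$ we have $\nu_a=c+a+O(c^2)$. Define $k$ and $\eps>0$ by
\begin{equation}\label{e:tune}
k=\frac{\kappa\omega_{-\lambda}}{\omega_{-\lambda}+2\lambda},\qquad
\eps^2=\frac{\lambda}{\nu_{-\lambda}-2\lambda\kappa k}=\frac q{1-3q}+O(c).
\end{equation}
The positive inputs are $\eps\cP$ and the negative inputs are $\eps\cQ$. Points of the same class are repeated equally often, so that a fraction $(1-\lambda)/2$ of the examples is positive. The purpose of \eqref{e:tune} is to make positive and negative units leave the origin at the same rate.

From now on we divide all parameters by $h$, and write $W=\eps w$ for a unit $v=(w,b)$. Norms and gradients are still taken in $(w,b)$. The output at the input $\eps\xi$ is
\[
f(\xi)=\frac Hp\sum_iu_i\phi(W_i\cdot\xi+b_i).
\]
Let $\mu(f)$ be the signed measure in which example $s$ puts mass $y_sg(m_s)/(nG)$ on $x_s/\eps$. It is a Lipschitz function of $f$, since $\log g$ is Lipschitz, and $\mu(0)=\mu_{-\lambda}$. Put $\Psi_\mu(v)=\int\phi(W\cdot\xi+b)\dd\mu(\xi)$ and $\Psi_a=\Psi_{\mu_a}$. Gradient descent is the Euler scheme, with steps $\alpha_tG_t/h$, for the flow
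\begin{equation}\label{e:flow}
\dot v_i=u_i\nabla\Psi_{\mu(f)}(v_i).
\end{equation}
We denote the time of this flow by $\tau$. A unit is \emph{live} if one of its initial preactivations is positive. The other units never move or affect the output.

Each corner $(\pm1,\pm1)$ is the midpoint of two points of $\cP$, and $\cQ$ shrinks the corners toward their mean. So convex functions have at least as large a mean under $P$ as under $Q$. In particular,
\begin{equation}\label{e:convex}
\Psi_0(v)\ge0\quad\text{for all }v .
\end{equation}
If all preactivations on $\cQ$ lie in $[0,1]$, then
\begin{equation}\label{e:psi}
2\Psi_a(v)=ab^2+\nu_a\|W\|^2-\frac{\omega_a}2\sum_{\xi\in\cP}\operatorname{dist}(W\cdot\xi+b,[0,1])^2 .
\end{equation}
If also $W=(r,0)$ with $r\ge0$, then $\dot v=\nabla\Psi_a(v)$ reads
\begin{equation}\label{e:axis}
\dot b=ab+\omega_a(\zeta_0-\zeta_1),\qquad
\dot r=\eps^2\big(\nu_ar-\kappa\omega_a(\zeta_0+\zeta_1)\big),
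\end{equation}
where $\zeta_0=(\kappa r-b)_+$ and $\zeta_1=(\kappa r+b-1)_+$. For $a=0$ this has the equilibrium $v^*$ given by
\[
b=\frac12,\qquad r=r^*:=\frac{\kappa}{2(\kappa^2-4\nu_0)}=\frac12-3c+O(c^2).
\]
Near $v^*$, exactly the four points $(\pm\kappa,\pm(1-\delta))$ contribute to the sum in \eqref{e:psi}. There $\Psi_0$ is a quadratic, and its Hessian in $(W,b)$ is
\[
\operatorname{diag}\big(\nu_0-\kappa^2/4,\ \nu_0-(1-\delta)^2/4,\ -1/4\big).
\]
So $v^*$ is a strict local maximum, with $\Psi_0(v^*)=c/8+O(c^2)$. This is the trap. We define
\[
\gamma=\Pr[\text{a unit is live}]\cdot\Psi_0(v^*)\ge c/17 .
\]
Everything we say about the half-axis $W=(r,0)$ applies equally to its three rotations.

\subsection{The Motion of One Unit}

While all units are small, \eqref{e:flow} is close to $\dot v=u\nabla\hPsi(v)$, where
\[
\hPsi(v)=\frac12\int(W\cdot\xi+b)_+^2\dd\mu_{-\lambda}(\xi).
\]
The \emph{principal directions} for $u=1$ are the unit vector along the ray $W=(r,0)$, $b=kr$, and its rotations. For $u=-1$ the only one is $(w,b)=(0,1)$. They have the following property.
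\begin{itemize}
\item[$(*)$] On an open cone around a principal direction $\be$, the map $u\nabla\hPsi$ is linear and symmetric. Its largest eigenvalue is $\lambda$, which is simple and has eigenvector $\be$.
\end{itemize}
For $u=-1$, the cone is the one where all preactivations are positive, and there $\dot b=\lambda b$ and $\dot W=-\eps^2\nu_{-\lambda}W$. For $u=1$, it is the cone $\cC$ where the preactivations are negative at $(-\kappa,\pm(1-\delta))$ and positive elsewhere. It contains the ray because $1-c<k<\kappa$. In $\cC$, the coordinate $W_2$ decays exponentially, and $(W_1,b)$ follows \eqref{e:axis} with $\zeta_1=0$. This $2\times2$ system has positive off-diagonal entries, and by \eqref{e:tune} the positive vector $(1,k)$ is an eigenvector with eigenvalue $\lambda$. So $(*)$ follows from the Perron--Frobenius theorem.

The next lemma, proved in Appendix~\ref{a:align}, says that units align with these directions.

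\begin{lemma}\label{l:align}
Let $\dot v=u\nabla\hPsi(v)$, with $v(0)$ standard Gaussian.
\begin{enumerate}[(a)]
\item $2u\hPsi(v)\le\lambda\|v\|^2$ for all $v$.
\item Almost surely $e^{-\lambda\tau}v(\tau)\to\rho\be$, where $\be$ is a principal direction and $0\le\rho\le\|v(0)\|$. For $u=1$, $\rho>0$ exactly when the unit is live. For $u=-1$, $\rho>0$ with positive probability.
\item There is $C_0$ such that the following holds at $\tau_0=C_0\log p$ with probability $1-O(p^{-2})$. For $u=-1$, the error $\|e^{-\lambda\tau_0}v(\tau_0)-\rho\be\|$ is at most $1/p$. For a live unit with $u=1$, it is at most $\rho/p$, and $\rho\ge p^{-C_0}$.
\end{enumerate}
\end{lemma}

Next we describe a region that leads from the origin to the trap. Let $a_0=3c/4$, $\bar\omega=\omega_{-a_0}$,
\[
k_-=\frac{\kappa\bar\omega}{\bar\omega+a_0}=1+4c+O(c^2),\qquad b_-=\frac{\bar\omega}{2\bar\omega+a_0}=\frac12-\frac{3c}2+O(c^2),
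\]
and let $K$ be the set of units with $W=(r,0)$,
\[
0\le r\le r^*\quad\text{and}\quad\min\{k_-r,b_-\}\le b\le\min\{\kappa r,1/2\}.
\]
Since $k_-<k<\kappa$, the set $K$ contains an initial segment of the principal ray. On $K$ we have $r\le b\le1/2$, so \eqref{e:axis} applies, and
\begin{equation}\label{e:force}
0\le\zeta_0-\zeta_1=\min\{\kappa r-b,\,1-2b\}\le a_0b/\bar\omega .
\end{equation}
The last inequality is an equality on the lower boundary.

\begin{lemma}\label{l:K}
Consider \eqref{e:axis} on $K$.
\begin{enumerate}[(a)]
\item $K$ is forward invariant for any continuous $a(\tau)\in[-a_0,0]$.
\item If $a=0$, then $\dot r,\dot b\ge0$, and every nonzero trajectory converges to $v^*$.
\item The mean activations $\Psi_P(v)$ and $\Psi_Q(v)$ are nondecreasing when $a=0$, and nonincreasing when $a=-a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vector field is Lipschitz, so it suffices to check that it never points outward.
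\begin{itemize}
\item If $b=\kappa r$, then $\zeta_0=\zeta_1=0$, so $\dot b\le0$ and $\dot r=\eps^2\nu_ar$, with $\nu_a>0$.
\item If $b=1/2$, then $\zeta_0=\zeta_1$ and $\dot b\le0$.
\item If $r=r^*$, then $\zeta_0+\zeta_1\ge2\kappa r^*-1=8\nu_0r^*/\kappa$. So $\dot r\le\eps^2(\nu_a-(1+a)\nu_0)r^*=\eps^2a(1-c)^2r^*\le0$.
\item On the lower boundary, $\dot b\ge(a+a_0)b\ge0$. On its slanted part, moreover, $\dot r/r\le\eps^2(\nu_a-a_0)<a+a_0\le\dot b/b$.
\end{itemize}

(b) By \eqref{e:force}, $\dot b\ge0$. If $\zeta_1>0$, then $\dot r=\eps^2(\kappa^2/4-\nu_0)(r^*-r)$. If $\zeta_1=0$ and $r>0$, then \eqref{e:force} gives $\dot r\ge\eps^2(c/4-O(c^2))r>0$. Thus trajectories are monotone, and $v^*$ is the only nonzero equilibrium.

(c) We have $\Psi_Q=(b^2+(1-c)^2r^2)/2$ and $\Psi_P=\Psi_Q+2\Psi_0$. So all their partial derivatives in $(r,b)$ are $r(1+O(c))$, and the first claim follows from (b). For $a=-a_0$, put $B=\bar\omega(\zeta_0-\zeta_1)\le a_0b$. Then
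\[
\dot b+\dot r\le-a_0b+B+\eps^2(\nu_{-a_0}r-B)\le\eps^2(\nu_{-a_0}r-a_0b)\le-\eps^2cr/3 .
\]
Since $|\dot b|+|\dot r|=O(cr)$, both time derivatives are at most $-\eps^2cr^2/3+O(c^2r^2)\le0$.
\end{proof}

Fix a ball $U$ centered at $v^*$ on which $\Psi_0$ is quadratic. The errors allowed in the next lemma are relative, so it also covers units that are still arbitrarily small.

\begin{lemma}\label{l:funnel}
There is $\eta_0>0$ such that every absolutely continuous curve with $\|\dot v-\nabla\Psi_0(v)\|\le\eta_0\|v\|$ has the following properties. If it starts in $U$, it stays in $U$. If it starts within $\eta_0\|\tv\|$ of a nonzero $\tv\in K$, it stays in a fixed bounded set.
\end{lemma}
\begin{proof}
The first claim holds because $\nabla\Psi_0$ points strictly inward on the boundary of $U$. By Lemma~\ref{l:K}(b), each compact set $K\cap\{r\ge r_0\}$ with $r_0>0$ lies in the basin of $v^*$. So it has a neighborhood $N(r_0)$ from which, for small $\eta_0$, curves stay within distance one of $K$ until they enter $U$.

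Near the origin the flow is homogeneous. By the proof of Lemma~\ref{l:K}(a), it crosses both edges of the sector $k_-r\le b\le\kappa r$ strictly inward. The Perron eigenvector for $a=0$ is therefore inside the sector, hence in $\cC$, and it attracts all directions in the sector. Its eigenvalue is positive because $\dot r>0$, while $W_2$ decays. Take a circular cone about this eigenvector, inside $\cC$, whose section at $W_1=1/4$ lies in $N(1/4)$. For small $\eta_0$, curves in this cone stay in it and grow until they reach that section. By homogeneity and continuous dependence, for small $r_0$ and $\eta_0$, curves that start near $K\cap\{0<r\le r_0\}$ enter the cone in bounded time, before $W_1=1/4$. Finally, decrease $\eta_0$ to cover the starting points near $K\cap\{r\ge r_0\}$.
\end{proof}

\subsection{A Symmetric Population}

Let $Z(\tau)=(\sigma/h)e^{\lambda\tau}$, and define $\tau_1$ by $Z(\tau_1)=1$. For each sign $u$, draw $(\rho,\be)$ as in Lemma~\ref{l:align}, replace $\rho$ by $\min\{\rho,\log p\}$, and let
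\[
\tv(0)=Z(0)\rho\be,\qquad\dot{\tv}=u\nabla\Psi_{\mu(\tilde f)}(\tv),\qquad
\tilde f(\xi)=H(\E_{u=1}-\E_{u=-1})\,\phi(\tilde W\cdot\xi+\tilde b).
\]
The right-hand side is bounded and Lipschitz in the supremum norm over units, so there is a unique solution. It inherits the symmetries of the square. Hence $\tilde f$ takes one value $F_P$ on $\cP$ and one value $F_Q$ on $\cQ$, and $\mu(\tilde f)=\mu_a$, where
\begin{equation}\label{e:a}
\frac{1+a}{1-a}=\frac{(1-\lambda)g(F_P)}{(1+\lambda)g(-F_Q)} .
\end{equation}
Note that $a$ is decreasing in both $F_P$ and $F_Q$. Positive units stay on their axes. Negative units have $\tilde W=0$ and $\dot{\tilde b}=-a\phi'(\tilde b)$.

Pair each unit $v_i$ of the flow \eqref{e:flow} with the population unit $\tv_i$ built from the same Gaussian vector $v_i(0)/Z(0)$. The following lemma is proved in Appendix~\ref{a:couple}.

\begin{lemma}\label{l:couple}
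Let $\sigma\le p^{-C_1}$, where $C_1$ is a large constant depending on the dataset. Fix $T\ge0$, and let $\tau\in[\tau_1,\tau_1+T]$ be deterministic. For large $p$, at time $\tau$:
\begin{enumerate}[(a)]
\item Every population unit has $\|\tv\|\ge\rho/(C(1+\rho)^C)$, where $C$ depends on $H$ and $T$.
\item With probability $1-o(1)$, we have $\|f-\tilde f\|=o(1)$, and all live positive units satisfy $\|\tv_i\|\ge p^{-2C_0}$ and $\|v_i-\tv_i\|\le p^{-1/4}\|\tv_i\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:population}
For large $p$, the positive population units stay in $K$, and $-a_0\le a(\tau)\le0$ for all $\tau$. For each $\eta>0$ there is $T$, independent of $p$ and $\sigma$, with the following property. At some deterministic $\tau_2\in[\tau_1,\tau_1+T]$, we have $|a|\le\eta$, and all but a fraction $\eta$ of the live positive population units are within $\eta$ of $v^*$.
\end{lemma}
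\begin{proof}
Initially the positive units are in $K$ and $a=-\lambda+o(1)\in(-a_0,0)$. Consider the dynamics in which the units are driven by the projection of $a$ onto $[-a_0,0]$. By Lemma~\ref{l:K}(a), positive units stay in $K$. When $a>0$, negative units are at rest, so $F_P$ and $F_Q$ are nondecreasing by Lemma~\ref{l:K}(c), and $\dot a\le0$. When $a<-a_0$, negative units have nondecreasing biases, so $F_P$ and $F_Q$ are nonincreasing and $\dot a\ge0$. Therefore $a$ never leaves $[-a_0,0]$, and the projection has no effect.

Next, $\E_{u=-1}\phi(\tilde b)\le3$ at all times. Otherwise, since $\Psi_P,\Psi_Q\le1$ on $K$, we would have $F_P,F_Q\le-2$ and so $a>0$. By Lemmas~\ref{l:align}(b) and \ref{l:couple}(a), a constant fraction of the negative units has $\tilde b(\tau_1)\ge1/C$, and from then on these units satisfy $\dot{\tilde b}\ge|a|/C$. Hence
\begin{equation}\label{e:inta}
\int_{\tau_1}^\infty|a|\dd\tau\le C .
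\end{equation}

On $K$ we have $v\cdot\nabla\Psi_0(v)\ge0$ and $\|\nabla\Psi_a(v)-\nabla\Psi_0(v)\|\le C|a|\|v\|$. By \eqref{e:inta}, positive units shrink by at most a constant factor after $\tau_1$. So, by Lemma~\ref{l:couple}(a), all but a fraction $\eta$ of the live ones remain in $K\cap\{r\ge r_0\}$, for some $r_0>0$ independent of $p$ and $\sigma$. The flow of $\Psi_0$ keeps this compact set within $\eta/2$ of $v^*$ after some time $T'$. By \eqref{e:inta}, among a bounded number of consecutive intervals of length $T'+1$, there is one on which $\int|a|$ is as small as we wish. By Gr\"onwall's inequality, these units are within $\eta$ of $v^*$ during the last unit of time of that interval. We choose $\tau_2$ there with $|a(\tau_2)|\le\eta$.
\end{proof}

\subsection{The Proof}

Define $m_+<m_-$ as the unique solution of
\[
m_++m_-=2\gamma H,\qquad(1-\lambda)g(m_+)=(1+\lambda)g(m_-).
\]
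Both lie in $(\gamma H/2,3\gamma H/2)$. Otherwise, since $(\log g)'\le-1/2$ on $[0,\infty)$, we would have $\log\frac{1+\lambda}{1-\lambda}\ge\gamma/2\ge c/34$, whereas $\lambda\le c/100$. Let $f^*$ equal $m_+$ on $\cP$ and $-m_-$ on $\cQ$. Then $\mu(f^*)=\mu_0$ and $\int f^*\dd\mu_0=\gamma H$. Choose a neighborhood $\mathcal O$ of $f^*$ on which all margins are in $[\gamma H/2,3\gamma H/2]$ and
\begin{equation}\label{e:O}
\|\nabla\Psi_{\mu(f)}(v)-\nabla\Psi_0(v)\|\le\eta_0\|v\|/2\quad\text{for all }v .
\end{equation}
We will show that the outputs $f_t$ of the iterates eventually stay in $\mathcal O$.

As a function of the twelve outputs, $L$ is strictly convex. Its gradient at $f^*$ is $-G(f^*)\mu_0$. So
\[
D(f)=L(f)-L(f^*)+G(f^*)\Big(\int f\dd\mu_0-\gamma H\Big)
\]
is strictly convex, with minimum value zero at $f^*$. Hence there is $D_0>0$ such that $D(f)\le D_0$ implies $f\in\mathcal O$.

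\emph{Reaching the trap.} Fix a small $\eta'>0$, and apply Lemma~\ref{l:population} with $\eta$ much smaller than $\eta'$. At $\tau_2$ we have $|a|\le\eta$ and $|F_P-F_Q-2\gamma H|\le C\eta$, so $\|\tilde f-f^*\|\le\eta'/2$ by \eqref{e:a}. Lemma~\ref{l:couple}(b) and the law of large numbers transfer these conclusions to the flow \eqref{e:flow}.

The vector field of \eqref{e:flow} is bounded and $C$-Lipschitz in the maximum norm over units. The Euler steps $\alpha_tG_t/h$ have an infinite sum, since $G_t$ is bounded below as long as their sum is bounded. Let $t_2$ be the first iterate whose Euler time exceeds $\tau_2$. It differs from the flow at $\tau_2$ by at most $Ce^{C(\tau_1+T)}\sup_t\alpha_t/h$. Since $e^{\lambda\tau_1}=h/\sigma$, this is $o(p^{-2C_0})$ when the exponent in the theorem is large enough. The step-sizes are also admissible. Thus, with probability $1-o(1)$, at iterate $t_2$:
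\begin{enumerate}[(i)]
\item $\|f_{t_2}-f^*\|\le\eta'$;
\item each live positive unit is within $\eta_0\|\tv\|$ of a nonzero $\tv\in K$;
\item all but $\eta'p$ of them are in $U$, and their number is at most $(\Pr[\text{live}]+\eta')p$.
\end{enumerate}

\emph{Staying there.} By (i), $f_{t_2}\in\mathcal O$. Suppose that $f_j\in\mathcal O$ for $t_2\le j<t$. By \eqref{e:O} and the smallness of the steps, Lemma~\ref{l:funnel} applies to the linearly interpolated path of each live positive unit up to iterate $t$. So at iterate $t$ all of them are bounded, and all but $\eta'p$ lie in $U$, where $\Psi_0\le\Psi_0(v^*)$. By \eqref{e:convex}, wherever the negative units are,
\[
\int f_t\dd\mu_0=\frac Hp\sum_iu_i\Psi_0(v_i)\le\gamma H+C\eta' .
\]
By Lemma~\ref{l:descent}, $L_t\le L_{t_2}\le L(f^*)+C\eta'$. These constants do not depend on $\eta'$ or $t$. For small $\eta'$ we get $D(f_t)\le D_0$, so $f_t\in\mathcal O$. This completes the induction.\qed

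\section{Additional Related Work}\label{s:related}

Suboptimal local minima are known for the squared loss, both with ReLUs \cite{SS18} and with smooth activations \cite{DLS22}, and they can persist at every width \cite{DLS22,ZBGL26}. Our construction in Theorem~\ref{t:threshold}(b) duplicates units whose individual Hessians are definite. This device goes back to Fukumizu and Amari \cite{FA00}.

With $hp$ fixed, the rescaled network is in the mean-field scaling, and Appendix~\ref{a:couple} adapts the usual coupling argument for that setting. Mei et al.\ \cite{MMN18} use such a coupling, and also give an example with a non-monotone activation in which small initialization leads to high risk. Chizat and Bach \cite{CB18} and Petit et al.\ \cite{PPP26} show that mean-field flows can only converge to global minima, for models that are homogeneous in some or all of the trained parameters. The latter work covers smooth activations such as Swish, with trained output weights. Neither applies when the output weights are fixed and the activation is Huberized.

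\section{Discussion}\label{s:discussion}

With fixed output weights, smoothing the ReLU separates fitting the data from driving the logistic loss to zero. We found the exact exponent of the loss below which the second is guaranteed, and showed that width and randomness alone do not get gradient descent there.

Theorem~\ref{t:stall} has three limitations that Theorem~\ref{t:threshold} does not. Its inputs lie on two nearby circles rather than on the unit sphere. It keeps $hp$ fixed as the width grows. It also needs an initialization and step-sizes that are polynomially small, with an exponent that we have not optimized. It would be interesting to know whether stalling persists for $\sigma$ nearly as large as $h$, which would almost match Theorem~\ref{t:large}, and whether it occurs for a constant bandwidth. We also leave open the optimal exponents for Swish and softplus.

\appendix

\section{Proof of Lemma~\ref{l:align}}\label{a:align}

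Write $\omega=\omega_{-\lambda}$, $\nu=\nu_{-\lambda}$, $S=\|W\|_1$ and $z_\xi=W\cdot\xi+b$. Let $z_{\max}$ be the largest preactivation on the data.

\paragraph{Negative units.} The cone where all preactivations are nonnegative is invariant, and in it $\dot b=\lambda b$ and $W$ decays. Outside it, $z_{\max}\le3\eps\|v\|$. Since $\int(z_\xi)_+^2\dd\mu_0\ge0$, we then have $-2\hPsi\le9\eps^2\lambda\|v\|^2\le\lambda\|v\|^2/2$. This proves (a), and shows that $\|v\|$ grows at rate at most $\lambda/2$ until the time $\tau'$ when the unit enters the cone. Take $\rho=e^{-\lambda\tau'}b(\tau')$, or $\rho=0$ if it never enters. Then $\|e^{-\lambda\tau}v(\tau)-\rho\be\|\le2\|v(0)\|e^{-\lambda\tau/2}$, which gives (b) and (c).

\paragraph{Positive units, step 1: all of $\cQ$ becomes active.} We claim that, if $z_{\max}>0$ and $b\le(1-c)S$, then
\begin{equation}\label{e:capture}
\dot b\ge cz_{\max}/48\quad\text{and}\quad\|\dot W\|_1\le\dot b/4 .
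\end{equation}
If $b<-(1-c)S$, only points of $\cP$ are active, so $\dot b\ge\omega z_{\max}/2$ and $\|\dot W\|_1\le2\eps^2\dot b$. Now let $|b|\le(1-c)S$, so that $z_{\max}\le3S$. The data points near a corner $x\in\{-1,1\}^2$ are $(1-c)x$ and $x\pm\delta\bar x$, where $\bar x=(x_1,-x_2)$. Let
\[
J=\frac1{16}\sum_x\big[(z_{x+\delta\bar x})_++(z_{x-\delta\bar x})_+-2(z_x)_+\big],
\]
in which each bracket is nonnegative. Then
\[
\int(z_\xi)_+\dd\mu_0=J+\frac18\sum_x\big[(z_x)_+-(z_{(1-c)x})_+\big]\ge J+\frac{cS}8 .
\]
Indeed, a pair $\pm x$ with $t=|W\cdot x|$ contributes $\max\{t,|b|\}-\max\{(1-c)t,|b|\}\ge0$ to the last sum, and one pair has $t=S$. The same grouping gives
\[
\Big\|\int(z_\xi)_+\,\xi\dd\mu_0\Big\|_1=O(J+\delta^2S+cS)=O(J+cS).
\]
Replacing $\mu_0$ by $\mu_{-\lambda}$ changes both integrals by $O(qcS)$. For small $q$ we obtain $\dot b\ge J+cS/16$ and $\|\dot W\|_1=O(\eps^2\dot b)$, which proves \eqref{e:capture}.

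By \eqref{e:capture}, both $z_{\max}$ and $b-(1-c)S$ increase at a rate between $\dot b/2$ and $2\dot b$, and $z_{\max}$ grows exponentially. So a live unit reaches $b\ge(1-c)S$ within time $C(1+\log(\|v(0)\|/z_{\max}(0)))$, and never leaves that region.

\paragraph{Step 2: the critical directions.} The direction $v/\|v\|$ follows the gradient flow of $\hPsi$ on the sphere. The mirror planes of the square are invariant, so we may work in the region $b\ge(1-c)S$, $W_1\ge W_2\ge0$. Put $\Delta=W_1-W_2$, $\zeta_\xi=(-z_\xi)_+$ and $E=\frac\omega2\sum_{\xi\in\cP}\zeta_\xi$. Then
\[
\dot b=-\lambda b+E,\qquad\dot W=\eps^2\Big(\nu W+\frac\omega2\sum_{\xi\in\cP}\zeta_\xi\,\xi\Big).
\]
Only three points can have $\zeta_\xi>0$: $A=-(\kappa,1-\delta)$, $A'=-(\kappa,\delta-1)$ and $B=-(1-\delta,\kappa)$.

Suppose that $\dot v=\lambda'v$ and $W\ne0$. Then
\[
\lambda'=-\lambda+\frac Eb=\eps^2\Big(\nu-\frac{\omega}{2\|W\|^2}\sum_\xi\zeta_\xi(b+\zeta_\xi)\Big).
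\]
Whenever $\zeta_\xi>0$ we have $b+\zeta_\xi\in[(1-c)S,\kappa S]$, and always $S^2/2\le\|W\|^2\le S^2$. So $\lambda\le\lambda+\eps^2\nu\le2E/S$, which gives
\begin{equation}\label{e:critical}
E\ge\lambda S/2\quad\text{and}\quad\lambda'\le\eps^2(\nu-\lambda/4).
\end{equation}
If $\zeta_{A'}>0$, then $W_2=O(c)W_1$, whereas $\zeta_B>0$ would require $W_2>9W_1/11$. So $v$ is in the closure of $\cC$. The only eigendirection there with $W_1,b>0$ is the principal one. If $\zeta_{A'}=0$, then $W$ is parallel to $\zeta_AA+\zeta_BB$, which means
\[
\Delta(\zeta_A+\zeta_B)=\delta S(\zeta_A-\zeta_B).
\]
Here $0\le\zeta_A-\zeta_B\le2\delta\Delta$, while $\zeta_A\ge E/\omega\ge4\lambda S>2\delta^2S$ for small $c$. So $\Delta=0$. Thus every critical direction other than the principal one has $\Delta=0$.

\paragraph{Step 3: the other critical directions repel.} Near $W=0$ we have $\dot\Delta=\eps^2\nu\Delta$, and $\|v\|$ decreases. Near a critical direction with $\Delta=0$ and $W\neq0$, both $\zeta_A$ and $\zeta_B$ are positive, so $\dot\Delta=\eps^2(\nu-2\omega\delta^2)\Delta$. For small $c$, this rate exceeds $\lambda'$ by \eqref{e:critical}. Hence $\log(\Delta/\|v\|)$ increases at a rate bounded below by a positive constant on a neighborhood $N$ of the compact set of these critical directions. Its derivative is at least $-C$ everywhere, since the vector field is Lipschitz and preserves $\{\Delta=0\}$. It is also bounded above.

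Fix a narrow circular cone about the principal direction, which is invariant by $(*)$. After step 1, the time spent outside both this cone and $N$ is at most $C$, because $\hPsi(v/\|v\|)$ increases there at a rate bounded below. Altogether, the unit enters the cone within time
\[
C\Big(1+\log\frac{\|v(0)\|}{z_{\max}(0)}+\log\frac{\|v(0)\|}{\Delta(0)}\Big).
\]
From then on, by $(*)$, $e^{-\lambda\tau}v(\tau)$ converges to some $\rho\be$ with $\rho>0$, and the relative error decays exponentially.

For almost every live start, $2\hPsi(v)/\|v\|^2$ therefore increases to $\lambda$. This gives (a) by continuity, hence $\rho\le\|v(0)\|$ and (b). Except on an event of probability $O(p^{-2})$, a live unit has $\|v(0)\|\ge1/p$ and both ratios above at most $p^2$. It then enters the cone by time $C\log p$, with norm at least $p^{-C}$. This gives (c).\qed

\section{Proof of Lemma~\ref{l:couple}}\label{a:couple}

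Constants here may depend on $H$ and $T$. We ignore positive units that are not live. With probability $1-o(1)$, all $2p$ standard Gaussian vectors have norm at most $\log p$ and satisfy Lemma~\ref{l:align}(c), and any fixed empirical moment of the $\rho_i$ is bounded. Write $\mu$ and $\tilde\mu$ for $\mu(f)$ and $\mu(\tilde f)$.

\paragraph{Up to $\tau_0$.} Since $\|\nabla\Psi_\mu(v)\|\le2\|v\|$, all units in both systems have norm at most $p^CZ(0)$. So no preactivation exceeds one, and $\mu$ and $\tilde\mu$ are within $p^CZ(0)^2$ of $\mu_{-\lambda}$. By Gr\"onwall's inequality, every unit follows $u\nabla\hPsi$ with relative error at most $p^CZ(0)^2$. For large $p$ these exponents depend only on the dataset, so the error is below $1/p$ if $C_1$ is large.

Call a pair $(v_i,\tv_i)$ \emph{minor} if it is negative and $\rho_i<p^{-1/2}$. At $\tau_0$, both units of a minor pair have norm at most $2p^{-1/2}Z$. Both units of every other pair, and all population units, are within $2p^{-1/2}\rho Z$ of $\rho Z\be$.

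\paragraph{Growth.} Consider either system on $[\tau_0,\tau_1+T]$. By Lemma~\ref{l:align}(a), the derivative of $\log\|v\|$ is at most $\lambda+C\|\mu-\mu_{-\lambda}\|$ when $\|v\|\le1/2$. The same holds when $\|v\|\ge2/\lambda$, because $\|\dot v\|\le2$. With $Y(\tau)=\int_{\tau_0}^\tau\|\mu-\mu_{-\lambda}\|$, it follows that
\[
\|v(\tau)\|\le\frac4\lambda\|v(\tau_0)\|\,e^{\lambda(\tau-\tau_0)+CY}.
\]
Since $\phi(z)\le z^2/2$, this implies $\dot Y\le CZ^2e^{CY}$. So $Y\le1$ until $Z$ reaches a small constant. Only a bounded time remains after that, and $\dot Y$ is bounded. Hence, in both systems,
\begin{equation}\label{e:growth}
\|\mu-\mu_{-\lambda}\|\le CZ^2\quad\text{and}\quad\|v\|\le C\rho Z,
\end{equation}
with $p^{-1/2}$ in place of $\rho$ for minor pairs.

\paragraph{One pair.} Fix a pair that is not minor. By $(*)$ and \eqref{e:growth}, while $(1+\rho)Z$ is below a small constant, both units stay in a narrow cone about $\be$ and have norm at most $1/2$. They then obey linear equations whose matrices are within $CZ^2$ of the one in $(*)$. Therefore,
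\[
\frac{\mathrm d}{\mathrm d\tau}(\be\cdot\tv)\ge(\lambda-CZ^2)\,\be\cdot\tv,\qquad
\frac{\mathrm d}{\mathrm d\tau}\|v-\tv\|\le(\lambda+CZ^2)\|v-\tv\|+C\rho Z\|\mu-\tilde\mu\| .
\]
Note that $\int_{\tau_0}^{\tau_1+T}Z^2\le C$. The time that remains after this period is at most $C+\lambda^{-1}\log(1+\rho)$. During it, the Lipschitz bound on the vector field loses a factor of at most $C(1+\rho)^C$. With $I(\tau)=\int_{\tau_0}^\tau\|\mu-\tilde\mu\|$, we obtain
\begin{equation}\label{e:pair}
\|\tv\|\ge\frac{\rho Z}{C(1+\rho)^C},\qquad\|v-\tv\|\le C(1+\rho)^C\rho Z\,(p^{-1/2}+I).
\end{equation}
The argument for the first bound applies to every population unit, which proves (a).

\paragraph{Closing the estimate.} Let $\mathcal E(\tau)$ be the distance between $\tilde f$ and the output of the network with units $\tv_i$. These units are independent, so $\E\,\mathcal E\le CZ^2/\sqrt p$ by \eqref{e:growth}. By Markov's inequality, with probability $1-o(1)$, both $\int_{\tau_0}^{\tau_1+T}\mathcal E$ and the value of $\mathcal E$ at the given time are at most $p^{-1/3}$. Using $|\phi(z)-\phi(z')|\le(|z|+|z'|)|z-z'|$ and averaging \eqref{e:growth} and \eqref{e:pair} over the units,
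\[
\dot I\le C\|f-\tilde f\|\le CZ^2(p^{-1/2}+I)+C\mathcal E .
\]
Gr\"onwall's inequality gives $I\le Cp^{-1/3}$. Since live positive units have $p^{-C_0}\le\rho_i\le\log p$, part (b) follows from the last display and \eqref{e:pair}.\qed

\begin{thebibliography}{CWM+24}
\small
\bibitem[BF25]{BF25} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 26, 2025. arXiv:2401.10791.
\bibitem[CWM+24]{CWM24} Y.~Cai, J.~Wu, S.~Mei, M.~Lindsey and P.~L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. \emph{NeurIPS}, 2024. arXiv:2406.08654.
\bibitem[CZW+25]{CZW25} Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey and P.~L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025. arXiv:2502.16075.
\bibitem[CLB21a]{CLB21a} N.~S. Chatterji, P.~M. Long and P.~L. Bartlett. When does gradient descent with logistic loss find interpolating two-layer networks? \emph{JMLR}, 22, 2021. arXiv:2012.02409.
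\bibitem[CLB21b]{CLB21b} N.~S. Chatterji, P.~M. Long and P.~L. Bartlett. When does gradient descent with logistic loss interpolate using deep networks with smoothed ReLU activations? \emph{COLT}, 2021. arXiv:2102.04998.
\bibitem[CB18]{CB18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[DLS22]{DLS22} T.~Ding, D.~Li and R.~Sun. Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Mathematics of Operations Research}, 47, 2022.
\bibitem[DZPS19]{DZPS19} S.~S. Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[FA00]{FA00} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13, 2000.
\bibitem[HS22]{HS22} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 23, 2022. arXiv:2002.04861.
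\bibitem[JT20]{JT20} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[LL20]{LL20} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[MBG18]{MBG18} H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem[MMN18]{MMN18} S.~Mei, A.~Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018. arXiv:1804.06561.
\bibitem[PPP26]{PPP26} R.~Petit, C.~Poon and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem[SS18]{SS18} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
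\bibitem[ZBGL26]{ZBGL26} J.~P. Zimmermann, A.~Balakin, M.~Grillo and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\end{document}
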